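# Non-Stationary Dueling Bandits with a Near-Tie at the Top

Claude

*Autonomous unpublished manuscript*

## Abstract

For dueling bandits with $K$ arms, horizon $T$ and $M$ stationary segments, known weak regret bounds are logarithmic in $T$ if the Condorcet winner beats every arm by a fixed margin, and of order $\sqrt{KMT}$ in the worst case. We determine what happens when a single arm may come arbitrarily close to the winner. If the smallest gap is at least $\Delta$ and the second smallest is at least $g\ge\sqrt{KM/T}$, then for $M\ge2$ the minimax weak regret is

$$M\Big(\frac Kg+\sqrt{\frac{K}{gd}}\Big),\qquad d=\max\{\Delta,\sqrt{M/T}\},$$

up to one logarithmic factor. For fixed $K$ and $g$, one changepoint thus raises the worst-case regret from $O(\log T)$ to $T^{1/4}$. Under a variation budget $V$ the rate is $V^{2/3}T^{1/3}$. Under slow drift the regret is logarithmic, however often the winner changes. Finally, we prove that no algorithm is near-optimal for both changepoints and variation budgets.

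## 1 Introduction

In the *dueling bandits* problem (Yue et al., 2012), a learner repeatedly presents two arms and sees which of them is preferred. The benchmark is the *Condorcet winner*, the arm that beats all others, and the *gap* of an arm is the margin by which it loses to the winner. *Strong regret* charges the average gap of the two arms played. *Weak regret* charges only the smaller gap, which suits applications where the user takes the better of two offers.

Weak regret is attractive when preferences change over time. A learner who knows the winner can keep it in one position and use the other position to watch for changes at no cost. Kolpaczki, Bengs and Hüllermeier (2022) exploit this. Their algorithm BtWR has weak regret $O(KM\log(K+T)/\Delta^2)$, where $\Delta$ is the smallest gap. They also prove a worst-case lower bound of $\Omega(\sqrt{KMT})$, and they leave gradual drift for future work.

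These two bounds describe opposite extremes. The upper bound needs *all* gaps to be large, and the lower bound makes *all* gaps small. Neither describes two leading arms that are nearly tied and clearly ahead of the rest. Under gradual drift such ties cannot be avoided, because the smallest gap comes close to zero whenever the winner changes.

A near-tie between two arms looks harmless, since the learner can play both. However, this uses up both positions. To check on a third arm, the learner must drop one of the two leaders without knowing which is the winner. We determine the cost of this conflict.

### 1.1 Our Contributions

We take the *second smallest* gap $g$ as a parameter and prove upper and lower bounds that match up to a factor $\log T$. For fixed $K$ and $g$, and without logarithms, they read as follows.

| Non-stationarity | Earlier upper bound | Minimax weak regret |
|---|---|---|
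| $M\ge2$ segments, smallest gap $\Delta\ge\sqrt{M/T}$ | $\min\{M/\Delta^2,\sqrt{MT}\}$ | $M/\sqrt\Delta$ |
| $M\ge 2$ segments, any smallest gap | $\sqrt{MT}$ | $M^{3/4}T^{1/4}$ |
| Total variation $V\ge1$ | $V^{1/3}T^{2/3}$ | $V^{2/3}T^{1/3}$ |
| Drift $\delta\lesssim1/\log T$ per round | $\delta^{1/3}T$ | $1$ |

The bounds also give the dependence on $K$ and $g$, and they assume no transitivity.

- **Changepoints and variation** (Theorems 4.4, 4.5 and 6.1). The *Hold the Pair* algorithm attains the first three rates. For the binary weak regret bounded by BtWR, it replaces $K/\Delta^2$ by $K/g^2+\sqrt K/(g\Delta)$. For $\Delta\ge\sqrt{M/T}$, this cannot be improved beyond a logarithm.
- **Slow drift** (Theorems 5.1 and 6.1). The regret is logarithmic for $\delta\lesssim g^3/(K\log T)$ and linear for $\delta\gtrsim g^3/K$.
- **No simultaneous optimality** (Theorem 6.2). For every algorithm, the worst-case regrets under one changepoint and under unit variation have product $\Omega(T^{3/5})$. The product of the two minimax rates is only $T^{7/12}$.

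The improvement stops at one close competitor. If two are allowed, the $\Omega(\sqrt{MT})$ bound of Kolpaczki et al. for $K=3$ applies.

### 1.2 Related Work

Chen and Frazier (2017) showed that stationary weak regret can be bounded independently of $T$. Saad et al. (2024) obtained the optimal order $K/\Delta$, and Wang and Ding (2026) combine weak regret with winner identification. In the non-stationary case, the closest work is that of Kolpaczki et al. (2022). Their second algorithm for weak regret, DETECT, needs segments long enough to identify the winner, which a near-tie can prevent.

Other work on changing preferences concerns strong regret, which bounds weak regret from above. Saha and Gupta (2022) obtain $\tilde O(\sqrt{KMT})$ and $\tilde O((KV)^{1/3}T^{2/3})$. Buening and Saha (2023) and Suk and Agarwal (2023) adapt to an unknown amount of change.

Two of our results contrast with bandits with numerical rewards. There, one algorithm is near-optimal for both changepoints and variation (Chen et al., 2019), and drift $\delta$ is as hard as variation $\delta T$ already for two arms (Krishnamurthy and Gopalan, 2021).

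Our lower bounds hide a change in a rarely inspected window, as Garivier and Moulines (2011) do. They also redraw the better arm in blocks, as Besbes et al. (2014) do. The new point is to use these devices on different arms and at different scales, so that the second sets the price of detecting the first. Our algorithms borrow three standard tools: testing an incumbent against all arms (as in DETECT and in Wang and Ding, 2026), self-play with fixed-share weights (Herbster and Warmuth, 1998; Saha and Gupta, 2022), and data-driven window selection (Lepski, 1990).

## 2 Problem Formulation

There are $K\ge3$ arms and $T\ge K$ rounds. An instance, fixed in advance, consists of skew-symmetric matrices $A_t\in[-\frac12,\frac12]^{K\times K}$ and *winners* $w_t$ such that

$$\Delta_t(j):=A_t(w_t,j)\ge0\quad\text{for all } j.$$

Arm $i$ wins a duel against $j$ with probability $\frac12+A_t(i,j)$, and we say that $i$ *beats* $j$ if $A_t(i,j)>0$. In round $t$ the learner plays $(i_t,j_t)$, possibly with $i_t=j_t$. It observes $Y_t\in\{-\frac12,\frac12\}$ with conditional mean $A_t(i_t,j_t)$. The weak regret and its binary version are

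$$R^{\mathrm W}=\sum_{t=1}^T\min\{\Delta_t(i_t),\Delta_t(j_t)\},\qquad R^{\bar{\mathrm W}}=\sum_{t=1}^T\big\lceil\min\{\Delta_t(i_t),\Delta_t(j_t)\}\big\rceil .$$

Fix $g\in(0,1/20]$. A *rival* at time $t$ is an arm $j\ne w_t$ with $\Delta_t(j)<g$. An instance is *$g$-separated* if there is at most one rival in every round. Both the winner and the rival may change.

Let $\|\cdot\|$ denote the largest absolute entry of a matrix. We consider three classes of $g$-separated instances.

- $\mathcal S(M,\Delta,g)$, for $0\le\Delta\le g$: there are at most $M$ stationary segments, and $\Delta_t(j)\ge\Delta$ for all $j\ne w_t$.
- $\mathcal V(V,g)$: the total variation $\sum_t\|A_{t+1}-A_t\|$ is at most $V$.
- $\mathcal D(\delta,g)$: the drift $\|A_{t+1}-A_t\|$ is at most $\delta$ in every round.

For the first two classes we assume, respectively,

$$M\ge2\ \text{ and }\ g^2\ge KM/T,\tag{1}$$

$$8g\le V\le g^3T/K.\tag{2}$$

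At $g^2=KM/T$ and at $V=g^3T/K$, our lower bounds already reach the rates that Saha and Gupta (2022) attain without separation. We write $d=\max\{\Delta,\sqrt{M/T}\}$, so that $d\le g$. Constants in $O$ and $\Omega$ are absolute unless stated otherwise.

## 3 Audit and Search

Our algorithms know $g$ and $T$, and they stop wherever they are when the horizon is reached. They share two subroutines. Put

$$\lambda=\sqrt{2\ln(KT)},\qquad n=\lceil256\lambda^2/g^2\rceil,\qquad N=Kn .$$

Then $\lambda/\sqrt n\le g/16$ and $N=O(Kg^{-2}\log T)$.

An *audit* checks whether an arm clearly beats all other arms, with at most one exception. It can be paused between duels.

> **Audit of $x$.**
> 1. Play $(x,c)$ for the arms $c\ne x$ in cyclic order, $n$ times each.
> 2. Reject at once if, for some $c$ and $k$, the last $k$ duels of this audit against $c$ have mean at most $-g/16-\lambda/\sqrt k$.
> 3. After all duels, call $c$ *close* if its $n$ duels have mean below $g/2$. Accept if at most one arm is close, and reject otherwise.

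A *search* proposes an arm for auditing. Without transitivity, the winner may be the only arm that passes, and it cannot be told from its rival in the time available. Random bonuses break this tie in the winner's favor with constant probability.

> **Search.**
> 1. Draw $\theta$ uniformly from $\{0,g\}^K$. Let $\eta=g/(16K)$ and start with the uniform distribution $\pi$.
> 2. For $N$ rounds, draw $u_t\sim\pi_t$ and an independent uniform arm $v_t$, play $(v_t,u_t)$, and set
> $$z_t(i)=K(Y_t+\theta_{v_t}-\theta_{u_t})\mathbb 1\{i=v_t\},\qquad \pi_{t+1}(i)=\Big(1-\frac1T\Big)\frac{\pi_t(i)e^{\eta z_t(i)}}{\sum_j\pi_t(j)e^{\eta z_t(j)}}+\frac1{KT}.$$
> 3. Return $u_t$ for a uniformly random round $t$ of the search.

**Analysis.** The proofs are in Appendix A. For an interval $I$ of rounds, let $\operatorname{osc}(I)=\max_{s,t\in I}\|A_s-A_t\|$. Call $I$ *calm* if $\operatorname{osc}(I)\le g/16$. For calm $I$ and $s\in I$,

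$$\text{every winner in $I$ is either $w_s$ or the rival at time $s$,}\tag{3}$$

because $w_s$ beats all remaining arms throughout $I$.

Outside audits and searches, our algorithms only play *holding duels* between the two arms of a stored pair. A *stream* is the sequence of all audit duels of one ordered pair, or of all holding duels of one unordered pair, played in a fixed orientation. Let $\mathcal E$ be the event that, for every $k$, any $k$ consecutive duels of any stream satisfy

$$\Big|\sum\big(Y_t-A_t(i_t,j_t)\big)\Big|<\lambda\sqrt k .$$

There are at most $2K^2$ streams, with at most $T^2$ such runs each. The Azuma–Hoeffding inequality gives $\mathbb P(\mathcal E^c)\le4K^2T^2e^{-2\lambda^2}\le1/T$. Hence $\mathcal E^c$ contributes at most $1$ to the expected regret.

An audit *lies in* $I$ if it ends and all its duels are played in $I$.

**Lemma 3.1.** *Let $I$ be calm. On $\mathcal E$, every audit of an arm $x$ has the following properties.*

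*(a) If it lies in $I$ and $x=w_s$ for some $s\in I$, then it accepts, and only the rival at time $s$ can be close.*

*(b) If it lies in $I$ and accepts, then throughout $I$ the arm $x$ beats every other arm that is not close.*

*(c) If it plays $q$ duels in $I$, then $q\cdot\max_{t\in I}\Delta_t(x)\le Ng$.*

**Lemma 3.2.** *Let $I$ be calm and $s\in I$. Given the history before its first round in $I$, a search incurs expected weak regret at most $3Ng$ in $I$. If all its $N$ rounds are in $I$, it returns $w_s$ with conditional probability at least $1/5$.*

## 4 Hold the Pair

The *Hold the Pair* algorithm (HtP) stores two arms and mostly plays them against each other. After every $m$ such duels it spends one round, a *probe*, on auditing the member that currently looks better.

This member is called the *leader*. To find it, take the smallest $k$ for which the last $k$ holding duels of the pair sum to at least $\lambda\sqrt k$ in absolute value. The leader is the arm favored by this sum. If there is no such $k$, the leader is either member.

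> **Algorithm 1: Hold the Pair.** Input: $K$, $T$, $g$ and an integer $m\ge1$.
> 1. Run a search and audit its output without interruption. Repeat until an audit accepts. Store the accepted arm together with its close arm, or with any second arm if none is close.
> 2. Open a fresh audit for each member of the pair. Until one of them ends, repeatedly play $m$ holding duels and then one duel of the leader's audit. Discard the unfinished audit.
> 3. If the finished audit rejected, run a fresh audit of the other member without interruption. If that also rejects, go to Step 1.
> 4. A member $x$ has now been accepted. If it has a close arm $c$, store $\{x,c\}$. Otherwise keep the pair. Go to Step 2.

We call a search together with its audit an *attempt*, and one pass through Steps 2–4 a *cycle*.

**Non-Stationary Regret Analysis.** The proofs are in Appendix B. Fix a calm interval $I$. Its *settled part* consists of its rounds after the end of the first accepting audit that lies in $I$. The remaining rounds form the *unsettled part*. The first lemma bounds the cost of noticing a change, which grows with $m$.

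**Lemma 4.1.** *The expected regret incurred on $\mathcal E$ in the unsettled part of $I$ is at most $40mNg$ for weak regret and at most $24mN$ for binary weak regret.*

Afterwards, the algorithm keeps the winner in its pair.

**Lemma 4.2.** *On $\mathcal E$, at most two different pairs are stored in the settled part of $I$. Each contains all winners of $I$, and only probes incur regret in this part.*

The cost of the probes decreases with $m$.

**Lemma 4.3.** *Let $H\subseteq I$ be an interval with $\operatorname{osc}(H)\le\omega$, and let $\ell=|H|$. On $\mathcal E$, the probes in $H$ that belong to the settled part of $I$ have total weak regret at most*

$$1+\frac{2\omega\ell+8\lambda\sqrt\ell}{m}$$

*and binary weak regret at most $2+2\ell/m$. If $\omega=0$ and all non-winners have gap at least $\Delta>0$, both bounds hold with $\ell=\min\{|H|,4\lambda^2/\Delta^2\}$.*

Balancing the two costs gives our main upper bounds.

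**Theorem 4.4.** *Assume (1). On $\mathcal S(M,\Delta,g)$, HtP satisfies*

$$\mathbb E[R^{\mathrm W}]=O\Big(M\Big(\frac Kg+\sqrt{\frac K{gd}}\Big)\log T\Big)\quad\text{for }m=\Big\lceil\sqrt{\frac{g}{Kd}}\Big\rceil,$$

$$\mathbb E[R^{\bar{\mathrm W}}]=O\Big(M\Big(\frac K{g^2}+\frac{\sqrt K}{gd}\Big)\log T\Big)\quad\text{for }m=\Big\lceil\frac{g}{d\sqrt K}\Big\rceil .$$

**Theorem 4.5.** *Assume (2). On $\mathcal V(V,g)$, HtP with $m=\lceil g(T/V)^{1/3}/\sqrt K\rceil$ satisfies*

$$\mathbb E[R^{\mathrm W}]=O\Big(\Big(\frac{KV}{g^2}+\frac{\sqrt K}{g}V^{2/3}T^{1/3}\Big)\log T\Big).$$

## 5 Lazy Hold the Pair

Slow drift removes the conflict between covering the winner and watching the other arms. While the two stored arms are nearly tied, separation keeps all other arms far behind, and none of them can catch up quickly. Once the stored arms are far apart, the learner knows the winner and can audit it for free.

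> **Algorithm 2: Lazy HtP.** Input: $K$, $T$, $g$.
> 1. Obtain a pair as in Step 1 of HtP.
> 2. Play $n$ holding duels. If their mean is below $g/2$ in absolute value, repeat this step.
> 3. Otherwise, audit the favored arm $x$ without interruption. If it is accepted with a close arm $c$, store $\{x,c\}$. Go to Step 2.

**Non-Stationary Regret Analysis.** Appendix C shows that, on $\mathcal E$, all regret is incurred in Step 1.

**Theorem 5.1.** *Let $\delta\le g/(32N)$, a threshold of order $g^3/(K\log T)$. On $\mathcal D(\delta,g)$, Lazy HtP satisfies*

$$\mathbb E[R^{\mathrm W}]=O\Big(\frac{K\log T}{g}\Big),\qquad \mathbb E[R^{\bar{\mathrm W}}]=O\Big(\frac{K\log T}{g^2}\Big).$$

For fixed $K$ and $g$, the theorem allows total variation of order $T/\log T$. Taking $\delta=0$ shows that the smallest gap does not enter the bound for stationary instances.

## 6 Weak Regret Lower Bounds

The next result shows that Theorems 4.4 and 4.5, and the threshold in Theorem 5.1, are tight up to a factor $\log T$. The proofs are in Appendix D.

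**Theorem 6.1.** *Every algorithm, even one that knows all parameters of the class, satisfies the following.*

*(i) Under (1),*

$$\sup_{\mathcal S(M,\Delta,g)}\mathbb E[R^{\mathrm W}]=\Omega\Big(M\Big(\frac Kg+\sqrt{\frac K{gd}}\Big)\Big),\qquad \sup_{\mathcal S(M,\Delta,g)}\mathbb E[R^{\bar{\mathrm W}}]=\Omega\Big(M\Big(\frac K{g^2}+\frac{\sqrt K}{gd}\Big)\Big).$$

*(ii) Under (2),*

$$\sup_{\mathcal V(V,g)}\mathbb E[R^{\mathrm W}]=\Omega\Big(\frac{KV}{g^2}+\frac{\sqrt K}{g}V^{2/3}T^{1/3}\Big).$$

*(iii) If $\delta\ge3456\,g^3/K$ and $T\ge K/g^2$, then $\sup_{\mathcal D(\delta,g)}\mathbb E[R^{\mathrm W}]=\Omega(gT)$.*

HtP uses different values of $m$ for changepoints and for variation, and some such prior knowledge is necessary. A learner that is prepared for a changepoint must probe often while two arms are tied. It cannot distinguish an exact tie from small fluctuations, under which these probes are expensive.

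**Theorem 6.2.** *Fix $K$ and $g$. There is a constant $\kappa>0$ such that, for all sufficiently large $T$, every algorithm satisfies*

$$\sup_{\mathcal S(2,0,g)}\mathbb E[R^{\mathrm W}]\ \cdot\ \sup_{\mathcal V(1,g)}\mathbb E[R^{\mathrm W}]\ \ge\ \kappa\,T^{3/5}.$$

In particular, regret $\tilde O(T^{1/4})$ under one changepoint forces regret $\tilde\Omega(T^{7/20})$ under unit variation, where the minimax rate is $T^{1/3}$.

## 7 Conclusion

With a near-tie at the top, the weak regret caused by a changepoint is governed by the geometric mean of the two smallest gaps. Excluding three-way near-ties halves the exponent of $T$, both for changepoints and for variation budgets. Under slow drift it makes the regret logarithmic.

Three questions remain open: the last logarithmic factor, adaptation to unknown parameters within one class, and the exact exponent in Theorem 6.2.

## A Audit and Search Analysis

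**Proof of Lemma 3.1.** (a) For every $c$ and $t\in I$ we have $A_t(x,c)\ge-g/16$. On $\mathcal E$, any $k$ consecutive duels against $c$ therefore have mean above $-g/16-\lambda/\sqrt k$, so there is no early rejection. If $\Delta_s(c)\ge g$, the final mean against $c$ exceeds $g-g/16-g/16>g/2$. Hence only the rival can be close, and the audit accepts.

(b) If $c$ is not close, then $A_t(x,c)>g/2-g/16-g/16>0$ for all $t\in I$.

(c) Let $G=\max_{t\in I}\Delta_t(x)$. If $G\le g$, the claim follows from $q\le N$. Otherwise let $c$ be the winner in a round attaining the maximum, so that $A_t(x,c)\le-G+g/16$ on $I$.

Put $k=\lceil6\lambda^2/G^2\rceil$. Then $2\lambda/\sqrt k\le7G/8\le G-g/8$. If the audit plays $k$ duels against $c$ in $I$, their mean is below

$$-G+g/16+\lambda/\sqrt k\le-g/16-\lambda/\sqrt k,$$

and the audit stops. Opponents are visited cyclically, so $q\le Kk\le7K\lambda^2/G^2$. Thus $qG\le7K\lambda^2/g\le Ng$. ∎

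**Proof of Lemma 3.2.** The matrix $B_t(i,j)=A_t(i,j)+\theta_i-\theta_j$ is skew-symmetric. Given $\theta$ and the past,

$$\mathbb E[z_t]=B_t\pi_t,\qquad\mathbb E\langle\pi_t,z_t\rangle=\pi_t^\top B_t\pi_t=0,\qquad\mathbb E\langle\pi_t,z_t^2\rangle\le K .$$

We have $|\eta z_t(i)|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$ and $-\ln(1-1/T)\le2/T$, we obtain for every arm $i$

$$\eta z_t(i)\le\ln\frac{\pi_{t+1}(i)}{\pi_t(i)}+\eta\langle\pi_t,z_t\rangle+\eta^2\langle\pi_t,z_t^2\rangle+\frac2T .$$

Let $H$ be the set of rounds of the search in $I$. Sum over $H$, and use $\pi_t(i)\ge1/(KT)$ and $\ln(KT)+2\le\lambda^2$. Given $\theta$ and the history before $H$, this yields

$$\mathbb E\sum_{t\in H}B_t(i,u_t)\le\frac{\lambda^2}{\eta}+\eta KN\le\frac{Ng}{8}.\tag{4}$$

Let $W=\{w_t:t\in I\}$, which has at most two elements by (3). For $i\in W$ and $t\in I$, the numbers $A_t(i,j)+g/16$ are nonnegative. Therefore

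$$\Delta_t(u_t)\le\sum_{i\in W}\Big(A_t(i,u_t)+\frac g{16}\Big)\le\sum_{i\in W}\Big(B_t(i,u_t)+\frac{17g}{16}\Big).$$

By (4), the expected weak regret in $H$ is at most $2(\frac18+\frac{17}{16})Ng\le3Ng$.

Now suppose $|H|=N$. With probability at least $1/4$, the arm $w_s$ has bonus $g$ and its rival, if any, has bonus $0$. In that case $B_t(w_s,j)\ge15g/16$ for all $j\ne w_s$ and $t\in I$. By (4), the output then differs from $w_s$ with probability at most $2/15$. The success probability is thus at least $\frac14\cdot\frac{13}{15}>\frac15$. ∎

## B HtP Regret Analysis

Throughout, $s$ is the first round of the calm interval $I$.

**Proof of Lemma 4.1.** *Cycles.* Between the starts of two successive cycles there is a complete accepting audit. Hence at most two cycles meet the unsettled part: one that started before $I$ and one that starts in $I$.

Consider such a cycle, with pair $\{a,b\}$. For $x\in\{a,b\}$, let $q_x$ count its probes in $I$ that belong to the audit of $x$, and put $G_x=\max_{t\in I}\Delta_t(x)$. The cycle plays at most $m(q_a+q_b+1)$ holding duels in $I$, each with regret at most $\min\{G_a,G_b\}\le\frac12$. It also contains at most three audits. By Lemma 3.1(c), its weak regret in $I$ is at most

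$$m(2Ng+\tfrac12)+3Ng\le6mNg .$$

Its length is at most $2N(m+1)+N\le5mN$.

*Attempts.* Call an attempt *charged* in either of two cases:

- it started before $I$ and is still running in round $s$;
- it starts in $I$, and no earlier search contained in $I$ has returned $w_s$.

On $\mathcal E$, every attempt that meets the unsettled part is charged. Indeed, if a search contained in $I$ returns $w_s$, then by Lemma 3.1(a) its audit either runs past the end of $I$ or accepts.

By Lemma 3.2, the expected number of charged attempts whose search is contained in $I$ is at most $5$. There are at most two others, one at each end of $I$.

Whether an attempt is charged is determined before its first round in $I$. Given that history, its search costs at most $3Ng$ in $I$ in expectation. Since regret is nonnegative, this also bounds the part incurred on $\mathcal E$. Its audit costs at most $Ng$ in $I$ on $\mathcal E$, and the whole attempt lasts at most $2N$ rounds.

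The totals are $12mNg+28Ng\le40mNg$ and $10mN+14N\le24mN$. ∎

**Proof of Lemma 4.2.** After an accepting audit that lies in $I$, the stored pair contains the audited arm and its close arm, if any. By Lemma 3.1(b), it contains all winners of $I$. So the holding duels of the next cycle incur no regret in $I$.

Suppose that Step 2 of this cycle ends in $I$ with a rejection. By Lemma 3.1(a), the rejected arm is never the winner in $I$. The other member is then the winner throughout $I$. Its audit in Step 3 incurs no regret in $I$ and cannot reject within $I$.

The cycle therefore either runs past the end of $I$ or ends with another accepting audit that lies in $I$. By induction, all pairs of the settled part contain all winners of $I$, and only probes incur regret.

Finally, suppose that the pair $\{x,y\}$ is replaced by $\{x,c\}$ with $c\ne y$. Then $y$ was not close, so $x$ beats $y$ throughout $I$, and hence $x=w_s$. By Lemma 3.1(a), $c$ is the rival at time $s$. Every replacement thus leads to the same pair, so at most two pairs occur. ∎

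**Proof of Lemma 4.3.** Fix one of the at most two pairs, and number its probes under consideration $j=0,1,2,\dots$. Probe $0$ has weak regret at most $\frac12$.

Let probe $j\ge1$ occur in round $t$, and write the pair as $\{w_t,b\}$. Its last $k=jm$ holding duels were played after probe $0$, hence in $H$. In particular, $jm\le|H|$.

Suppose that $\Delta_t(b)\ge\omega+2\lambda/\sqrt k$. Seen from $w_t$, each of these $k$ duels has mean at least $2\lambda/\sqrt k$. On $\mathcal E$, their sum exceeds $\lambda\sqrt k$, and for every $k'\le k$ the sum of the last $k'$ exceeds $-\lambda\sqrt{k'}$. The leader is therefore $w_t$, and the probe incurs no regret.

In every case, then, probe $j$ has weak regret at most $\omega+2\lambda/\sqrt{jm}$. If $\omega=0$ and $\Delta_t(b)\ge\Delta$, it has no regret once $jm\ge4\lambda^2/\Delta^2$. So under either definition of $\ell$, only probes with $j\le\ell/m$ contribute. There are at most $1+\ell/m$ of them, and their total weak regret is at most

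$$\frac12+\frac{\omega\ell+4\lambda\sqrt\ell}{m}.$$

Doubling accounts for both pairs. ∎

**Proof of Theorem 4.4.** Apply Lemmas 4.1–4.3 to each segment, with $H=I$ and $\omega=0$. Let $\ell_i$ be the value of $\ell$ for segment $i$. The Cauchy–Schwarz inequality gives

$$\sum_i\sqrt{\ell_i}\le\min\Big\{\sqrt{MT},\frac{2\lambda M}{\Delta}\Big\}\le\frac{2\lambda M}{d},\qquad\sum_i\ell_i\le\min\Big\{T,\frac{4\lambda^2M}{\Delta^2}\Big\}\le\frac{4\lambda^2M}{d^2},$$

where $1/0=\infty$. Consequently,

$$\mathbb E[R^{\mathrm W}]=O\Big(M\lambda^2\Big(\frac{mK}{g}+\frac1{md}\Big)\Big),\qquad\mathbb E[R^{\bar{\mathrm W}}]=O\Big(M\lambda^2\Big(\frac{mK}{g^2}+\frac1{md^2}\Big)\Big).$$

Inserting the stated values of $m$ proves the theorem. ∎

**Proof of Theorem 4.5.** Let $\omega=(V/T)^{1/3}$. By (2), $\omega\le g\le V$. For any $\xi>0$, cutting greedily divides the horizon into at most $1+V/\xi$ intervals of oscillation at most $\xi$.

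Taking $\xi=g/16$ gives at most $17V/g$ calm intervals. Adding the cuts for $\xi=\omega$ divides them into $Q\le18V/\omega=18\omega^2T$ pieces. Apply Lemmas 4.1 and 4.2 to the calm intervals and Lemma 4.3 to the pieces. With Cauchy–Schwarz,

$$\mathbb E[R^{\mathrm W}]\le1+680\,mNV+Q+\frac{2\omega T+8\lambda\sqrt{QT}}{m}=O\Big(\lambda^2\Big(\frac{mKV}{g^2}+\frac{\omega T}{m}\Big)+\omega^2T\Big).$$

Now insert $m=\lceil g/(\omega\sqrt K)\rceil$ and use $V/\omega=\omega^2T=V^{2/3}T^{1/3}$. ∎

## C Lazy HtP Regret Analysis

**Proof of Theorem 5.1.** Every interval of at most $2N$ rounds is calm. An attempt starting in round $s$ fits into such an interval. Unless the horizon ends first, its search returns $w_s$ with conditional probability at least $1/5$. On $\mathcal E$, it is then the last attempt.

As in the proof of Lemma 4.1, Step 1 therefore contributes at most $5\cdot4Ng$ to the expected weak regret on $\mathcal E$, and at most $5\cdot2N$ to the binary version. We show that no further regret is incurred on $\mathcal E$.

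Call a pair *safe at $s$* if it contains the winner in each of the $N$ rounds starting at $s$. The accepting audit of Step 1 and the following $N$ rounds form a calm interval. By Lemma 3.1(b), the first pair is safe when Step 2 begins.

A *pass* consists of $n$ holding duels and the audit that may follow them, so it lasts at most $N$ rounds. Consider a pass that starts at $s$ with a safe pair $\{a,b\}$. Let $I$ consist of the $2N$ rounds starting at $s$, truncated at $T$. The holding duels incur no regret, and their mean is within $g/8$ of $A_t(a,b)$ for every $t\in I$.

- Suppose the mean is below $g/2$ in absolute value. Then $|A_s(a,b)|<g$, so the pair consists of $w_s$ and its rival. By (3), it contains all winners of $I$.
- Otherwise the favored arm $x$ beats its partner throughout $I$. By safety, $x$ is the winner during the whole pass, so its audit incurs no regret. By Lemma 3.1(a) and (b), the audit accepts and the resulting pair contains all winners of $I$.

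In both cases the pair is safe at the start of the next pass. Induction completes the proof. ∎

## D Weak Regret Lower Bounds

We build instances by concatenating independent random *tiles*, and we repeat the last matrix in any remaining rounds. Given the earlier tiles and the history so far, the learner acts on the next tile as some randomized algorithm. Lower bounds on the expected regret per tile therefore add up.

All winning probabilities below lie in $[0.4,0.6]$. On this range,

$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q)\big)\le\frac{(p-q)^2}{q(1-q)}\le\frac92(p-q)^2.\tag{5}$$

Suppose that two environments differ only in certain duels, and there by at most $2g$. Let $F$ count how often such duels are played up to some round, and let $X\in[0,D]$ depend on the history up to that round. The chain rule, (5) and Pinsker's inequality give

$$\mathbb E'[X]\le\mathbb E[X]+3gD\sqrt{\mathbb E[F]}.\tag{6}$$

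### D.1 Bump Tiles

Let $r=\lfloor K/(864g^2)\rfloor$. Since $K\ge3$ and $g\le1/20$, we have $r\ge1$, and hence $r\ge K/(1728g^2)$.

A *bump tile* has at most $3r$ rounds and a fixed profile $\varphi_t\in[0,2g]$. The profile equals $2g$ on a *plateau* of $r$ rounds. Draw an arm $c$ uniformly at random. Give arm $1$ utility $g$, give arm $c$ utility $\varphi_t$ if $c\ne1$, and give all other arms utility $0$. Let $A_t(i,j)$ be the utility of $i$ minus that of $j$.

The tile is $g$-separated. On the plateau, $c$ is the winner and all other arms have gap at least $g$.

**Lemma D.1.** *On a bump tile, every algorithm has expected weak regret $\Omega(K/g)$ and expected binary weak regret $\Omega(K/g^2)$.*

*Proof.* This is the usual averaging argument. Let $F_c$ and $X_c$ count the rounds of the tile and of the plateau, respectively, in which $c$ is played. Then $\sum_cF_c\le6r$ and $\sum_cX_c\le2r$. Apply (6) with the instance $c=1$ as reference, and then Jensen's inequality:

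$$\frac1K\sum_c\mathbb E_c[X_c]\le\frac{2r}{K}+3gr\sqrt{\frac{6r}{K}}\le\frac{2r}{3}+\frac r4 .$$

In expectation, the winner is therefore missed in at least $r/12$ plateau rounds. Each of these costs at least $g$. ∎

### D.2 Near-Tie Tiles

A *near-tie tile* has a parameter $\varepsilon\in[0,g]$ and positive integer parameters $D,J,h$ with

$$D\ge1/g^2,\qquad hD\varepsilon^2\le1/144.\tag{7}$$

It consists of $J$ *windows* of $D$ rounds each. Consecutive windows are grouped into *blocks* of $h$ windows, the last of which may be shorter. Each block receives an independent uniform sign $\sigma$.

- In the *base instance*, $A_t(1,2)=\sigma\varepsilon$ and $A_t(1,c)=A_t(2,c)=g$ for all $c\ge3$. The arms $c\ge3$ tie with one another.
- The *takeover* $(c,j)$, for $c\ge3$ and $j\le J$, modifies the base instance from the start of window $j$ to the end of the tile. In these rounds $A_t(c,i)=g$ for all $i\ne c$. Duels not involving $c$ are unchanged.

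The tile is the base instance with probability $1/2$, and a uniformly random takeover otherwise. All these instances are $g$-separated, and all non-winners have gap at least $\varepsilon$.

Draw in advance the outcome that the duel $(1,2)$ would have in each round of the tile, and call this sequence $Z$. Its law is the same in the base instance and in every takeover. Given $Z$, the law of the learner's actions depends neither on the signs nor on $\varepsilon$.

Let $f_{c,j}(Z)$ be the conditional expected number of rounds of window $j$ in which $c$ is played in the base instance. Put $f_0=1/(144g^2)$. Call a window *blind* if, given $Z$, both signs of its block have probability at least $1/4$.

**Lemma D.2.**

*(a) Each window is blind with probability at least $1/2$.*

*(b) In the base instance, given $Z$, the winner is missed in at least $\frac18\sum_{c\ge3}f_{c,j}$ rounds of a blind window $j$ in expectation.*

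*(c) In the takeover $(c,j)$, given $Z$ with $f_{c,j}\le f_0$, the winner is missed in at least $D/2$ rounds of window $j$ in expectation.*

*Proof.* (a) Let $p$ be the posterior probability of $\sigma=1$ for the block. Then $\mathbb E|2p-1|$ equals the total variation distance between the laws of the block's outcomes under the two signs. By (5), Pinsker's inequality and (7), this distance is at most $3\varepsilon\sqrt{hD}\le1/4$. Markov's inequality gives $\mathbb P(|2p-1|>1/2)\le1/2$.

(b) In expectation, at least $\frac12\sum_cf_{c,j}$ rounds of the window involve an arm $c\ge3$. Each such round omits arm $1$ or arm $2$. Given $Z$, the actions are independent of the sign. The omitted arm is therefore the winner with probability at least $1/4$.

(c) Apply (6) conditionally on $Z$, up to the end of window $j$. The expected number of rounds of this window in which $c$ is played is at most $f_0+3gD\sqrt{f_0}=f_0+D/4\le D/2$. ∎

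**Lemma D.3.** *On a near-tie tile with $\varepsilon>0$, every algorithm satisfies*

$$\mathbb E[R^{\mathrm W}]=\Omega\big(\min\{\varepsilon KJ/g^2,\ gD\}\big),\qquad\mathbb E[R^{\bar{\mathrm W}}]=\Omega\big(\min\{KJ/g^2,\ D\}\big).$$

*Proof.* Condition on $Z$, and consider an arm $c\ge3$ and a blind window $j$.

If $f_{c,j}>f_0$, then by Lemma D.2(b) the pair $(c,j)$ contributes at least $\varepsilon f_0/16$ through the base instance, which has probability $1/2$. Otherwise, by Lemma D.2(c), it contributes at least $gD/(4(K-2)J)$ through its own takeover.

These contributions add up. By Lemma D.2(a), the expected number of such pairs is at least $(K-2)J/2$. This proves the first bound. For binary regret, the costs $\varepsilon$ and $g$ of a missed round are both replaced by $1$. ∎

### D.3 Proof of Theorem 6.1

**(i)** Let $\alpha=1$ for weak regret and $\alpha=2$ for binary weak regret. Put $\rho=\sqrt K(gd)^{-\alpha/2}$. We must prove the bounds $\Omega(MK/g^\alpha)$ and $\Omega(M\rho)$.

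For the first, use $M$ bump tiles that consist of the plateau alone. By (1) they fit into the horizon, and the instance belongs to $\mathcal S(M,\Delta,g)$. Lemma D.1 gives the claim.

The first bound implies the second unless $\rho>288K/g^\alpha$, that is, unless $\sqrt K(d/g)^{\alpha/2}<1/288$. In that case set

$$\varepsilon=d,\qquad D=\lceil\rho g^{\alpha-2}\rceil,\qquad J=h=\Big\lfloor\frac1{144d^2D}\Big\rfloor .$$

Then $D\ge1/g^2$. Since $d\le g$,

$$d^2D\le2\sqrt K(d/g)^{2-\alpha/2}\le2\sqrt K(d/g)^{\alpha/2}\le1/144 .$$

So $J\ge1$ and (7) holds. The tile has one block, and hence at most two segments. Its length is at most $1/d^2\le T/M$. Thus $\lfloor M/2\rfloor$ tiles form an instance of $\mathcal S(M,\Delta,g)$. By Lemma D.3, each tile costs

$$\Omega\Big(\min\Big\{\frac{K}{d^\alpha g^2D},\ g^{2-\alpha}D\Big\}\Big)=\Omega(\rho).$$

**(ii)** First use $\lfloor V/(4g)\rfloor$ bump tiles that consist of the plateau alone. Each change of tile has norm at most $4g$, and the tiles fit into the horizon by (2). This gives $\Omega(KV/g^2)$.

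Let $\omega=(V/T)^{1/3}$. The second term of the claim equals $\sqrt KV/(g\omega)$. It is at most twice the first unless $g\ge2\sqrt K\omega$, which we now assume. Use $S=\lfloor V/(8g)\rfloor\ge1$ near-tie tiles with

$$\varepsilon=\frac\omega{12},\qquad D=\Big\lceil\frac{\sqrt K}{g\omega}\Big\rceil,\qquad h=\Big\lfloor\frac1{\omega^2D}\Big\rfloor,\qquad J=\Big\lfloor\frac T{SD}\Big\rfloor .$$

We have $D\ge2K/g^2$ and $\omega^2D\le2\sqrt K\omega/g\le1$. Moreover, $T/S\ge8g/\omega^3\ge1/\omega^2\ge D$. Hence $h,J\ge1$, condition (7) holds, and the tiles fit into the horizon.

Tile boundaries and takeovers cause at most $2S$ changes of norm at most $2g$, which total at most $V/2$. There are at most $T/(hD)\le2\omega^2T$ block boundaries inside tiles. Their sign changes have norm at most $2\varepsilon$ each and total at most $V/3$. So the instance belongs to $\mathcal V(V,g)$. By Lemma D.3, its expected regret is

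$$\Omega\Big(\min\Big\{\frac{\omega KT}{g^2D},\ VD\Big\}\Big)=\Omega\Big(\frac{\sqrt KV}{g\omega}\Big).$$

**(iii)** Use $\lfloor T/(3r)\rfloor\ge1$ bump tiles of length $3r$. The profile rises linearly to $2g$ in $r$ rounds, stays there for $r$ rounds, and falls linearly to $0$ in $r$ rounds. The drift is at most $2g/r\le3456g^3/K$, also across tile boundaries. Each tile costs $\Omega(K/g)=\Omega(gr)$, so the total is $\Omega(gT)$. ∎

### D.4 Proof of Theorem 6.2

In this proof, constants may depend on $K$ and $g$. Let $R_1$ and $R_2$ be the suprema over $\mathcal S(2,0,g)$ and $\mathcal V(1,g)$, respectively. Both are $\Omega(1)$ by Theorem 6.1. Put

$$D=\lceil\max\{8R_1/g,\ 1/g^2\}\rceil=O(R_1).$$

If $D>T^{3/5}$, the claim follows at once. Otherwise consider a single near-tie tile with

$$\varepsilon=T^{-2/5}/12,\qquad h=\lfloor T^{3/5}/D\rfloor,\qquad J=\lfloor T/D\rfloor .$$

For large $T$ we have $\varepsilon\le g$, and (7) holds. The base instance has variation at most $2\varepsilon T/(hD)\le1/3$, so it belongs to $\mathcal V(1,g)$.

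Let $\mathbb P$ be the law of $Z$ in this tile. Let $\mathbb Q$ be its law when $\varepsilon$ is replaced by $0$, which is the uniform law. The functions $f_{c,j}$ are the same in both cases.

With $\varepsilon$ replaced by $0$, every takeover belongs to $\mathcal S(2,0,g)$. Lemma D.2(c) gives $R_1\ge\frac{gD}{2}\,\mathbb Q(f_{3,j}\le f_0)$. By the choice of $D$,

$$\mathbb Q(f_{3,j}\le f_0)\le1/4\quad\text{for every window } j.$$

We transfer this to $\mathbb P$ by a standard second-moment computation. For a block of $b\le hD$ rounds, the likelihood ratio is $\frac12\sum_{\sigma}\prod_t(1+4\sigma\varepsilon Z_t)$. Its second moment under $\mathbb Q$ is

$$\tfrac12\big((1+4\varepsilon^2)^b+(1-4\varepsilon^2)^b\big)\le\cosh(4\varepsilon^2b)\le e^{8\varepsilon^4b^2}.$$

Multiplying over the blocks gives

$$1+\chi^2(\mathbb P\|\mathbb Q)\le e^{8\varepsilon^4hDT}\le e^{8/12^4}.$$

The total variation distance between $\mathbb P$ and $\mathbb Q$ is therefore at most $\frac12\sqrt{\chi^2}\le1/20$.

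Together with Lemma D.2(a), this shows that under $\mathbb P$ each window $j$ is blind and satisfies $f_{3,j}>f_0$ with probability at least $\frac12-\frac14-\frac1{20}=\frac15$. Lemma D.2(b) now yields

$$R_2\ge\frac{\varepsilon f_0J}{40}=\Omega\Big(\frac{T^{3/5}}{D}\Big)=\Omega\Big(\frac{T^{3/5}}{R_1}\Big).\qquad∎$$
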